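# A Bounded Open-Loop Torque that Prevents Attitude Drift in Triaxial Rigid Bodies of Uncertain Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that attitude drift can be prevented without any measurement. Consider a fully actuated rigid body whose inertia is only known to lie in a compact set of matrices with three distinct eigenvalues. Its initial angular velocity and a constant body-fixed disturbance torque are unknown, with known bounds. For every tolerance and every reference of bounded rate, we construct one smooth bounded torque under which the rotation of every such body, counted from its initial attitude, follows the reference within that tolerance for all time. Any further disturbance adds an error at most proportional to the integral of its magnitude. The statement fails for a spherical inertia. This is an existence result, and we do not estimate the constants.

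## 1. Introduction

A vehicle that integrates its gyroscope slowly loses track of its attitude. The usual remedy is to measure known directions, such as gravity or the line of sight to a star, and to correct the estimate as in the complementary filter of Mahony et al. (2008). When these measurements are interrupted, the error grows again, at rates quantified by Galante (2019).

The applied torque is a third source of information. Lefeber et al. (2023) use it to propagate the angular momentum, and combine the result with a biased gyroscope and measured directions in a single observer. Other work reduces the sensing by omitting the gyroscope (Magnis and Petit, 2017), or by using a single time-varying direction (Yi et al., 2022) or scalar measurements (Melis et al., 2026). All these designs rely on an external reference, and those that use the torque need the inertia.

This leads us to ask how much of the sensing the torque can replace, if we are also free to choose it. There are good reasons to expect little. Euler's equations preserve volume, so an uncertainty in the initial rate cannot die out. They are also invariant under rotations of space, so no restoring effect acts on an attitude error. In addition, an error in the inertia perturbs the motion persistently.

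Open-loop methods give partial answers. Vibrational control (Meerkov, 1980; Bullo, 2002) obtains conclusions for all time from an asymptotically stable averaged system, which cannot exist here. Without one, averaging is valid on long but finite intervals, exponentially long for analytic systems (Neishtadt, 1984). Ensemble control steers a family of systems by a common input (Li and Khaneja, 2009; Beauchard et al., 2010). The closest work is that of Agrachev et al. (2016), who treat finite ensembles of rigid bodies and approximate steering of continuous ensembles. These results concern finite horizons, and repeating them with summable errors gives no bound on the input. For Bloch equations, Beauchard et al. (2012) reach an infinite horizon by using ideal impulses.

We prove that, for the purpose of preventing drift, the torque can replace all sensing. One bounded torque keeps a whole continuum of fully actuated bodies near a reference, relative to their initial attitudes, for all time. The inertia may range over any compact set with distinct principal moments, so the principal axes may be entirely unknown. The initial rate and a constant body-fixed disturbance may range over any bounded sets. We know of no earlier result of this kind. In particular, an attitude measured once remains usable through an outage of any length, whatever the gyroscope does.

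Several ingredients are borrowed. The finite-time part uses the saturation method of Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005). The recursive use of commutators comes from the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), and is related to concatenated error suppression (Khodjasteh et al., 2010). Carrying each error forward to be cancelled in the next step is the principle of sigma-delta modulation (Daubechies and DeVore, 2003), and shrinking complex domains are standard in KAM theory. The new element is a recursion that removes the drift to every order, on a fixed set of uncertainties, with a fixed finite set of torque pulses.

### 1.1 Outline

Sec. 2 introduces the notation and two lemmas, and Sec. 3 states the problem. In Sec. 4 we solve it in four steps: we (i) place the uncertain parameters in a complex polydisc; (ii) construct short pulses that approximate polynomial flows; (iii) combine these pulses into strings of ever higher accuracy; and (iv) concatenate the strings. Examples follow in Sec. 5 and conclusions in Sec. 6. An algebraic computation is deferred to Appendix A.

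## 2. Preliminaries

We write $S(a)u=a\times u$, and use $|\cdot|$ for the Euclidean and the induced norm. The unit vectors are $e_i$, and $E_{ij}=e_ie_j^\top$. For $R,R'\in\mathrm{SO}(3)$, let $\operatorname{dist}(R,R')\in[0,\pi]$ be the rotation angle of $R^\top R'$. This distance is bi-invariant, and
$$|R-R'|\le \operatorname{dist}(R,R')\le\tfrac{\pi}{2}|R-R'|.$$

**Theorem 1** (density theorem; see Lang, 2002, Ch. XVII). *Let a group act on finite-dimensional real spaces $U_1,\dots,U_n$ by pairwise non-isomorphic representations with irreducible complexifications. Then its image spans $\operatorname{End}(U_1)\times\dots\times\operatorname{End}(U_n)$.*

Let $V_j$ be the space of divergence-free vector fields on $\mathbb R^3$ that are homogeneous polynomials of degree $j$. Under $\mathrm{SL}(3,\mathbb R)$, the spaces $V_0,V_1,V_2$ and the space of linear forms satisfy the hypothesis of Theorem 1 (Fulton and Harris, 1991, Lecture 13).

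**Fields and maps.** Let $z=(x,p)\in\mathbb C^3\times\mathbb C^{10}$, and call the last coordinate $c$. All functions of $z$ below are holomorphic, and real for real $z$.

A *field* is a pair $X=(v,a)$ of $\mathbb C^3$-valued functions with $\operatorname{div}_xv=0$ and $\partial v/\partial c=0$. It stands for the equations $\dot x=v$, $\dot p=0$, $\dot R=RS(a)$. Its time-one flow is $e^X$. With $\nabla=\nabla_x$, the Lie bracket is
$$[(v,a),(v',a')]=\big(v\cdot\nabla v'-v'\cdot\nabla v,\;\; v\cdot\nabla a'-v'\cdot\nabla a+a\times a'\big).$$
The fields that are polynomials in $z$ of degree at most $k$ form a space $\mathfrak g_k$.

A *map* $F=(\varphi,Z)$ is a transformation $(R,x,p)\mapsto(RZ(z),\varphi(z),p)$ with
$$Z^\top Z=I,\qquad \det(\partial\varphi/\partial x)=1,\qquad \partial\varphi/\partial c=0.$$
Flows of fields and products of maps are maps. Products are read in chronological order, so $FF'$ means that $F$ acts first. The identity is $\mathbf 1=(x,I)$. Sums and differences are taken componentwise, with a field identified with $(v,S(a))$. Thus $e^{sX}=\mathbf 1+sX+O(s^2)$.

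**Norms.** Fix a closed polydisc $\mathbb D$ centred at $z=0$, and let $\|(u,M)\|_r=\sup_{r\mathbb D}(|u|+|M|)$. The maximum principle on complex lines through the origin gives
$$\|f\|_\rho\le(\rho/r)^n\|f\|_r\tag{1}$$
in two cases: if $f$ is a polynomial of degree at most $n$ and $\rho\ge r$, and if $f=O(|z|^n)$ and $\rho\le r$.

In the estimates below, $r\in[\frac12,1]$, the integer $k$ is large, and
$$b=b_k=\exp(-k^{1/4}).$$
We write $O^*(\eta)$ for a quantity bounded by $k^C\eta$, where $C$ depends only on $\mathbb D$. Any positive power of $b$ absorbs such factors.

By (1) and Cauchy's estimates, a field $X\in\mathfrak g_{2k}$ and its first three derivatives are $O^*(\|X\|_r)$ on $(r+1/k)\mathbb D$. Consider $O^*(1)$ such fields, of norm at most $\eta\le b$. Their flows and the products of these flows are defined on $r\mathbb D$, where Taylor's formula gives
$$\begin{aligned}e^{X_1}\cdots e^{X_n}&=\mathbf 1+\textstyle\sum_iX_i+O^*(\eta^2),\\ e^{X}e^{X'}e^{-X}e^{-X'}&=\mathbf 1+[X,X']+O^*(\eta^3).\end{aligned}\tag{2}$$
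Each factor has Lipschitz constant $1+O^*(\eta)$. Hence, replacing every factor by a map within $\nu\le b$ of it on $r\mathbb D$ changes the product by $O^*(\nu)$ on $(r-1/k)\mathbb D$.

**Lemma 1.** *For $k\ge2$, every $X\in\mathfrak g_{2k-1}$ is a finite sum $\sum_{i=1}^n[X_i',X_i'']$ with $X_i',X_i''\in\mathfrak g_k$. One can take $1\le n=O^*(1)$ and $\|X_i'\|_r,\|X_i''\|_r=O^*(\|X\|_r^{1/2})$.*

*Proof.* Let $X=(v,a)$ and $h=\int_0^{x_2}v_1\,dx_2$. The difference $v-(\partial_2h,-\partial_1h,0)$ is divergence-free with zero first component, so it is Hamiltonian in the $(x_2,x_3)$-plane. Expand $a$ and the two Hamiltonians into monomials. There are $O^*(1)$ terms, each of norm $O^*(\|X\|_r)$ by Cauchy's estimates. It suffices to treat one term, and we may permute the indices cyclically.

For a term $(0,fe_1)$, factor the monomial as $f=f'f''$ with both degrees at most $k$. Then $(0,fe_1)=[(0,f'e_2),(0,f''e_3)]$.

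For a monomial Hamiltonian $h$ in the $(x_1,x_2)$-plane, the degree of $x_1x_2h$ is at most $2k+2$. Write it as a product of variables, with all factors $x_1$ first and all factors $x_2$ last. Cut this product into two nonempty parts $h',h''$ of degree at most $k+1$. Then $x_1$ divides $h'$, $x_2$ divides $h''$, and $\partial_2h'\,\partial_1h''=0$. The Poisson bracket of $h'$ and $h''$ therefore equals $\partial_1h'\,\partial_2h''$, a positive integer multiple of $h$. Up to sign, their Hamiltonian fields satisfy the same relation.

On a polydisc, the norm of a product of monomials is the product of their norms. Scaling the two factors to equal norm gives the bounds in both cases. ∎

**Lemma 2.** *Let $k$ be large, and let $F$ be a map with $\|F-\mathbf 1\|_{r-1/k}\le b^{11/4}$. There is $U\in\mathfrak g_{2k-1}$ with $\|U\|_r\le b^{5/2}$ such that $T=Fe^{-U}$ satisfies*
$$T-\mathbf 1=O(|z|^{2k}),\qquad \|T-\mathbf 1\|_{r-1/k}\le1.$$

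*Proof.* Define a linear operator $\mathrm{pr}$ on pairs $(u,M)$ as follows. Truncate the Taylor series after degree $2k-1$, replace $u$ by $u-e_1\int_0^{x_1}\operatorname{div}_xu\,dx_1$, and replace $M$ by its skew-symmetric part. On pairs with $u$ independent of $c$, this is a projection onto $\mathfrak g_{2k-1}$. It acts separately on each homogeneous degree, and its norm from $\|\cdot\|_{r-1/k}$ to $\|\cdot\|_r$ is $O^*(1)$.

For $\|U\|_r\le b^{5/2}$ we have $Fe^{-U}-\mathbf 1=-U+O^*(b^{11/4})$ on $(r-1/k)\mathbb D$. This gives the norm bound. It also shows that the continuous function
$$U\mapsto U+\mathrm{pr}(Fe^{-U}-\mathbf 1)$$
sends the ball of radius $b^{5/2}$ in $\mathfrak g_{2k-1}$ into itself. By Brouwer's theorem, there is a $U$ in this ball for which $\mathrm{pr}(T-\mathbf 1)=0$.

Write $T=(\varphi,Z)$. Suppose that the lowest nonzero homogeneous part of $\varphi-x$ has degree $j<2k$. It lies in the kernel of $\mathrm{pr}$, so it equals $(q,0,0)$ with $q$ divisible by $x_1$. Then $j\ge1$ and
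$$\det(\partial\varphi/\partial x)=1+\partial_1q+O(|z|^j),$$
where $\partial_1q$ is nonzero and of degree $j-1$. This contradicts volume preservation.

Similarly, suppose that the lowest nonzero part of $Z-I$ has degree $j<2k$. It is symmetric. If $j\ge1$, then $Z^\top Z=I$ makes it skew-symmetric, hence zero. If $j=0$, then $Z(0)$ is a real symmetric orthogonal matrix close to $I$, hence equal to $I$. Both cases are impossible. ∎

## 3. Problem formulation

Let $R\in\mathrm{SO}(3)$ be the attitude, and let $\omega$ be the angular velocity in the body frame. The dynamics are
$$\dot R=RS(\omega),\qquad J\dot\omega=S(J\omega)\omega+\tau(t)+d+\tilde d(t).\tag{3}$$
Here $\tau(t)\in\mathbb R^3$ is the control torque, $d$ is an unknown constant, and $\tilde d$ is an unknown locally integrable disturbance.

**Assumption 1.** The inertia $J$ is constant and belongs to a known compact set $\mathcal J$ of symmetric positive definite matrices, each with three distinct eigenvalues. For a known $\Omega>0$,
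$$|\omega(0)|\le\Omega,\qquad |d|\le\Omega^2,$$
and the reference $R_d:[0,\infty)\to\mathrm{SO}(3)$ satisfies $\operatorname{dist}(R_d(t),R_d(s))\le\Omega|t-s|$.

Any finite bounds on these three quantities can be put in this form by taking $\Omega$ large.

In Lefeber et al. (2023), the inertia is known, and a biased rate and at least two directions are measured continuously. We have no output at all. As (3) is invariant under left multiplication of $R$ by a constant rotation, only the rotation since the initial time can be controlled. We therefore define
$$e(t)=\operatorname{dist}\big(R(0)^\top R(t),\;R_d(0)^\top R_d(t)\big).$$

**Problem 1.** Given $\varepsilon>0$, find one bounded torque $\tau$ such that, for $\tilde d=0$, every solution of (3) allowed by Assumption 1 satisfies $e(t)\le\varepsilon$ for all $t\ge0$.

## 4. Main results

The difficulty is that each pulse of torque leaves an error which is a function of the unknowns. It has infinitely many Taylor coefficients, and none of them may be allowed to accumulate. We cancel the coefficients of low degree often and those of high degree rarely.

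Until the end of Step 4 we take $\Omega=1$, and we may assume $\varepsilon\le1$.

### 4.1 Step 1: A complex parameter set

Let $x=J\omega$ and $\Gamma=J^{-1}=G+cI$, with $G$ symmetric and traceless. We call $G$ *physical* if it arises from some $J\in\mathcal J$. For $\tilde d=0$, the dynamics read
$$\dot x=Q(x)+d+\tau,\qquad\dot R=RS(\Gamma x),\qquad Q(x)=x\times Gx.$$
Define
$$B(u,v)=u\times Gv+v\times Gu,\qquad A(u)=B(u,\cdot).$$
In a right-handed orthonormal eigenbasis of $G$, with eigenvalues $\gamma_i$,
$$B(u,v)_1=\alpha_1(u_2v_3+u_3v_2),\qquad\alpha_1=\gamma_3-\gamma_2,\tag{4}$$
and cyclically. Hence $\operatorname{div}Q=0$, and the linear function $G\mapsto Q$ is injective. The discriminant $\Delta=(\alpha_1\alpha_2\alpha_3)^2$ is a polynomial in $G$, positive at every physical $G$.

Let $\mathcal T$ be the smallest real vector space of polynomial functions $G\mapsto u(G)\in\mathbb R^3$ that contains the constants and is closed under $B$.

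**Lemma 3.**

(a) *For every affine scalar function $q$ of $G$, we have $\Delta^2q\,\mathcal T\subset\mathcal T$.*

(b) *For physical $G$, the iterated commutators of length at most four of the matrices $A(e_i)$ span $\mathfrak{sl}(3,\mathbb R)$.*

(c) *For physical $G$, the iterated cross products of length at most three of the vectors $(G+cI)e_i$ span the $\mathbb R^3$-valued polynomials in $c$ of degree at most three.*

*Proof.* See Appendix A. ∎

We need to divide by certain polynomials. Suppose that vectors $\xi_i(G)$ depend polynomially on $G$ and span a fixed Euclidean space at every physical $G$. Then $g=\det\sum_i\xi_i\xi_i^\top$ is positive at these points. By Cramer's rule, $g$ times any fixed vector is a polynomial combination of the $\xi_i$.

Apply this to three families: those in Lemma 3(b) and (c), and the entries of $G$, which span $\mathbb R$. Let $\Pi$ be the product of the three determinants, and let $n_0$ be its degree. Let $\Lambda$ be a constant multiple of $\Delta^{2n_0+2}\Pi$ such that $0<\Lambda\le1$ at every physical $G$. By Lemma 3(a),
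$$\Lambda q\,\mathcal T\subset\mathcal T\quad\text{for every affine }q.\tag{5}$$

Introduce one auxiliary variable $w$, and let $p=(G,d,w,c)\in\mathbb C^{10}$. The true parameters form the compact real set
$$\mathcal K=\{p:\ (G+cI)^{-1}\in\mathcal J,\ |d|\le1,\ w=1-\Lambda(G)\}.$$
Choose $\mathbb D$ so that its radius in $w$ is less than one and its interior contains every admissible initial point $(J\omega(0),p)$, $p\in\mathcal K$. Let $\mathcal P$ be the projection of $\mathbb D$ onto the parameters.

Let $\mathcal R$ be the ring of real polynomials in $G$, $w$ and $(1-w)^{-1}$. On $\mathcal K$, each of the three determinants satisfies $1/g=(\Lambda/g)(1-w)^{-1}$. This gives the following rule.

**Division rule.** For each of the three families, every fixed vector of the corresponding space agrees on $\mathcal K$ with an $\mathcal R$-linear combination of the family.

### 4.2 Step 2: Short pulses

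In this step, fields are polynomials in $z$ and $(1-w)^{-1}$. Their limits are taken locally uniformly on $\mathbb C^3\times\mathcal P$. The uncontrolled body is described by the field
$$X_0=(Q(x)+d,\ \Gamma x).$$
A field is *idle* if it vanishes whenever $p\in\mathcal K$.

A *pulse* is a finite succession of flows of two kinds, with positive total duration:

- flows of $X_0+(\tau(t),0)$, where $\tau$ is real, smooth, independent of $z$, and zero near the ends of its time interval;
- flows of idle fields, which are assigned duration zero.

Idle flows are only a bookkeeping device. For $p\in\mathcal K$, the map of a pulse is exactly the motion produced by its torque. The *excursion* of a pulse on a set of initial points is the supremum of $|Z-I|$ over this set and over all intermediate times.

**Definition 1.** The *cost* $\kappa(X)\in[0,\infty]$ is the infimum of the numbers $\sigma>0$ with the following property. For every compact $\mathcal C\subset\mathbb C^3\times\mathcal P$, every $\delta>0$ and all sufficiently small $s>0$, there is a pulse of duration at most $\sigma s$ which, on $\mathcal C$, has excursion at most $\delta$ and a map within $\delta s$ of $\mathbf 1+sX$. We put
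$$\mathcal E=\{X:\kappa(X)=\kappa(-X)=0\}.$$

**Lemma 4.**

(a) *We have $\kappa(X_0)\le1$. The idle fields and the fields $(u,0)$, $u\in\mathbb R^3$, belong to $\mathcal E$.*

(b) *The cost is positively homogeneous, subadditive and lower semicontinuous.*

(c) *Let $\kappa(X)=0$, and let $e^{tX}$ be defined on a compact set $\mathcal C$ for $0\le t\le1$. For every $\delta>0$, some pulse of duration at most $\delta$ is within $\delta$ of $e^X$ on $\mathcal C$, with an excursion exceeding that of the path $e^{tX}$ by at most $\delta$.*

(d) *The set $\mathcal E$ is a Lie algebra, closed under limits.*

(e) *Let $(v_0,0)\in\mathcal E$ be affine in $x$, with flow $x\mapsto Mx+u$. Then any field $(v,a)$ has the same cost as its conjugate $\big(M^{-1}v(Mx+u),\,a(Mx+u)\big)$.*

*Proof.* (a) For $X_0$, apply zero torque for time $s$. For an idle $X$, follow $e^{sX}$ by zero torque for time $s^2$. For $(u,0)$, deliver the impulse $su$ by a smooth bump of duration $s^2$.

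(b) Homogeneity follows by rescaling $s$. Subadditivity follows by concatenation, choosing the second pulse for a larger compact set. If $X_n\to X$, then for large $n$ a pulse for $X_n$ with tolerance $\delta/2$ serves for $X$ with tolerance $\delta$.

(c) Apply Definition 1 on a compact neighbourhood of the trajectories, with $s=1/n$, $\sigma\le\delta$ and tolerance $\delta'$. Repeat this pulse $n$ times. As in the convergence proof for Euler's method, the error after any number of these steps is $O(\delta'+1/n)$. The additional excursion within a step is $O(\delta')$.

(d) By (b), $\mathcal E$ is a vector space closed under limits. For $X,X'\in\mathcal E$, we have
$$e^{\sqrt sX}e^{\sqrt sX'}e^{-\sqrt sX}e^{-\sqrt sX'}=\mathbf 1+s[X,X']+o(s).$$
By (c), each factor can be approximated within $s^2$ in time at most $s^2$, with excursion $O(\sqrt s)$. Thus $\kappa([X,X'])=0$, and we may exchange $X$ and $X'$.

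(e) Put a pulse for $(v,a)$ between approximations of $e^{(v_0,0)}$ and $e^{-(v_0,0)}$. By (c), their errors, durations and excursions can be made at most $s^2$. So conjugation does not increase the cost, and the same holds for its inverse. ∎

**Proposition 1.** *Under Assumption 1, every polynomial field belongs to $\mathcal E$.*

*Proof.* We enlarge the known part of $\mathcal E$ in four stages.

*Translations.* Let $u$ depend only on $p$, with $(u,0)\in\mathcal E$, and put $L_u=(A(u)x,\Gamma u)$. Conjugating $X_0$ by the translation $\lambda u$ gives
$$\kappa\big(X_0+\lambda L_u+\lambda^2(Q(u),0)\big)\le1\qquad(\lambda\in\mathbb R).\tag{6}$$
Divide by $\lambda^2$ and let $\lambda\to\infty$. This shows that $(Q(u),0)$ has cost zero.

To obtain the opposite sign, write $\mathcal T=\bigcup_n\mathcal T_n$, where
$$\mathcal T_0=\mathbb R^3,\qquad\mathcal T_{n+1}=\mathcal T_n+\operatorname{span}\{Q(u):u\in\mathcal T_n\}.$$
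The group $\mathrm{SO}(3)$ acts by $(O\cdot u)(G)=Ou(O^\top GO)$. This action commutes with $Q$, so it preserves each of the finite-dimensional spaces $\mathcal T_n$. It has no nonzero fixed element, because $G$ is unchanged by the half turns about its three eigenvectors.

Suppose that the translations in $\mathcal T_n$ belong to $\mathcal E$, and let $u\in\mathcal T_n$. The orbit of $Q(u)$ consists of translations of cost zero, and its Haar average is zero. Thus the negative of its average over a small neighbourhood of the identity is a positive multiple of its average over the complement, and has cost zero. Shrinking the neighbourhood shows that $(-Q(u),0)$ has cost zero. By induction, all translations in $\mathcal T$ belong to $\mathcal E$.

Now let $f\in\mathcal R$ and $u\in\mathbb R^3$. For a large integer $j$ and any polynomial $P$, the function $(1-w)^jP(w)f$ agrees on $\mathcal K$ with a polynomial in $\Lambda$ and the entries of $\Lambda G$. By (5), the field $((1-w)^jP(w)fu,0)$ differs by an idle field from a translation in $\mathcal T$. Since the radius in $w$ is less than one, we can let $P$ converge uniformly to $(1-w)^{-j}$. Hence
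$$(u,0)\in\mathcal E\quad\text{for all }u\in\mathcal R^3.$$

*Linear fields.* For $u\in\mathcal R^3$, we can now remove the last term of (6) at no cost. Dividing by $|\lambda|$ and letting $\lambda\to\pm\infty$ gives $L_u\in\mathcal E$. Define
$$\mathcal I=\{X: fX\in\mathcal E\text{ for all }f\in\mathcal R\}.$$
The bracket is $\mathcal R$-bilinear, so $\mathcal I$ is an $\mathcal R$-module and an ideal of $\mathcal E$. It contains the idle fields and the fields $L_{e_i}$.

By Lemma 3(b) and the division rule, for each $M\in\mathfrak{sl}(3,\mathbb R)$ there is a field $(Mx,a(p))$ in $\mathcal I$. Such fields satisfy
$$[(Mx,a),(M'x,a')]=(-[M,M']x,\ a\times a').$$
Choose two of them, $X$ and $X'$, with $M=\operatorname{diag}(1,0,-1)$ and $M'=E_{12}+E_{31}$. Consider $[\operatorname{ad}_X^3X',\operatorname{ad}_XX']$. Its second component vanishes because $S(a)^3=-(a^\top a)S(a)$. The matrix of its first component is, up to sign,
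$$[E_{12}-8E_{31},\,E_{12}-2E_{31}]=-6E_{32}.$$
The constant matrices $M$ with $(Mx,0)\in\mathcal I$ therefore form a nonzero ideal of the simple algebra $\mathfrak{sl}(3,\mathbb R)$. Identifying $v$ with $(v,0)$, we obtain $V_1\subset\mathcal I$.

Subtracting the first component of $L_{e_i}$ gives $(0,\Gamma e_i)\in\mathcal I$. Lemma 3(c) and the division rule then give
$$(0,a),\ (0,ca)\in\mathcal I\qquad(a\in\mathbb R^3).\tag{7}$$

*The drift.* For each real $p$, the field $X_0$ lies in $V=V_0\oplus V_2\oplus V'$, where $V'=\{(0,Nx):N\in\mathbb R^{3\times3}\}$. For $M\in\mathrm{SL}(3,\mathbb R)$, let $\operatorname{Ad}_M$ denote conjugation by $x\mapsto Mx$ on $V$. Since $V_1\subset\mathcal E$, Lemma 4(e) gives $\kappa(\operatorname{Ad}_MX_0)\le1$.

We claim that the closed convex hull of the operators $\operatorname{Ad}_M$ equals their linear span $\mathcal B$. First note that
$$\textstyle\sum_O\operatorname{Ad}_O=0,\tag{8}$$
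where $O$ ranges over the 24 rotations of the cube. Indeed, these rotations fix no nonzero element of $V_0$ or $V'$. A quadratic field fixed by the coordinate half turns has the form $(\lambda_1x_2x_3,\lambda_2x_3x_1,\lambda_3x_1x_2)$, and the quarter turns force all $\lambda_i=0$.

If the claim failed, some nonzero linear functional $\psi$ on $\mathcal B$ would be bounded above on the $\operatorname{Ad}_M$. By (8), $-\operatorname{Ad}_M$ is a sum of 23 such operators, so $\psi$ would also be bounded below. For $i\ne j$, the function $t\mapsto\psi(\operatorname{Ad}_{M(I+tE_{ij})})$ is then a bounded polynomial, hence constant. The matrices $I+tE_{ij}$ generate the group, so $\psi$ is constant on it. By (8) this constant is zero, a contradiction.

It follows that $\kappa(TX_0)\le1$ for all $T\in\mathcal B$. By homogeneity, $TX_0\in\mathcal E$. Theorem 1 lets us choose the action of $T$ independently on $V_0$, on $V_2$ and on the linear forms. As $G\mapsto Q$ is injective, we obtain, for all indices,
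$$d_iV_0\subset\mathcal E,\qquad G_{ij}V_2\subset\mathcal E,\qquad(0,x_l\Gamma e_j)\in\mathcal E.\tag{9}$$

*All degrees.* Since $[V_1,V_2]=V_2$ and $V_1\subset\mathcal I$, we have $G_{ij}V_2\subset\mathcal I$. The division rule gives $V_2\subset\mathcal I$. Further,
$$d_iV_0=[V_1,d_iV_0]\subset\mathcal I,\qquad d_iV_1=[d_iV_0,V_2],\qquad d_id_jV_0=[d_iV_1,d_jV_0].$$
So $\mathcal E$ contains every field $(v,0)\in\mathfrak g_2$.

Products of the matrices $S(a)$ span $\mathbb R^{3\times3}$. Bracketing the last fields in (9) repeatedly with the constant fields in (7) therefore gives $(0,x_l\Gamma_{ij}a)\in\mathcal I$. The entries of $G$ are linear combinations of those of $\Gamma$, so the division rule gives $(0,x_la)\in\mathcal I$. Also, $(0,d_ia)=[(d_ie_1,0),(0,x_1a)]$.

Thus $(0,fa)\in\mathcal E$ whenever $f$ is constant or a coordinate of $z$, and brackets of these fields give the products of coordinates. We conclude that $\mathfrak g_2\subset\mathcal E$. Repeated use of Lemma 1 gives all degrees. ∎

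**Proposition 2.** *For every sufficiently large $k$, there is a finite set of pulses, each of duration at most $\varepsilon/8$ and excursion at most $\varepsilon/7$ on $\mathbb D$, with the following property. If $X\in\mathfrak g_k$, $\|X\|_1\le b_k$ and $\operatorname{dist}(\bar R,\bar R')\le\varepsilon/8$, then the map $(\varphi,Z)$ of one of these pulses satisfies*
$$\|(\varphi,\bar RZ\bar R'^\top)-e^X\|_1<b_k^3.\tag{10}$$

*Proof.* Write $X=(v,a)$ and $\bar R^\top\bar R'=\exp S(\vartheta)$ with $|\vartheta|\le\varepsilon/8$. The map $e^{(v,\bar R^\top a)}e^{(0,\vartheta)}$ makes the left side of (10) zero, and its path has excursion at most $\varepsilon/8+O^*(b_k)$. Proposition 1 and Lemma 4(c) provide a suitable pulse. The same pulse satisfies (10) for all nearby $(X,\bar R,\bar R')$. These triples form a compact set, so finitely many pulses suffice. ∎

### 4.3 Step 3: Raising the accuracy with the same pulses

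Fix a large $k_0$, and call the corresponding set in Proposition 2 the *dictionary*. No other pulses will be used.

Suppose that the $j$th pulse acts on $[t_{j-1},t_j]$, where $t_0=0$, and has the map $(\varphi_j,Z_j)$. Put $\bar R_0=R_d(0)$ and $\bar R_j=R_d(t_{j-1})$ for $j\ge1$, and define the *error map*
$$Y_j=(\varphi_j,\ \bar R_{j-1}Z_j\bar R_j^\top).$$
For real $x(0)$, $p\in\mathcal K$ and $\tilde d=0$, the product telescopes:
$$Y_1\cdots Y_j=\big(x(t_j),\ \bar R_0R(0)^\top R(t_j)\bar R_j^\top\big).\tag{11}$$
Our aim is to keep these products near $\mathbf 1$.

**Definition 2.** Let $\mathcal H$ be a set of maps containing $\mathbf 1$. The level $(k,r,\theta,\mathcal H)$ is *available* if the following holds, whatever pulses have been applied before. For every $H\in\mathcal H$ and every $X\in\mathfrak g_k$ with $\|X\|_r\le b_k$, one can select a finite nonempty string of further pulses from the dictionary whose error maps, renumbered $Y_1,\dots,Y_n$, satisfy
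$$HY_1\cdots Y_n=FH',\qquad H'\in\mathcal H,\qquad\|F-e^X\|_r\le b_k^3,\tag{12}$$
$$\|HY_1\cdots Y_j-\mathbf 1\|_r\le\theta\qquad(0\le j\le n).\tag{13}$$
Here $F$ is a map and all products are defined on $r\mathbb D$. Each pulse must be selected using the reference only up to its starting time.

The map $H$ is a stored error that is passed from one string to the next. It does not accumulate, since consecutive instances of (12) telescope.

As $\operatorname{dist}(\bar R_{j-1},\bar R_j)\le\varepsilon/8$, Proposition 2 shows that the level
$$\big(k_0,\ 1,\ b_{k_0}^{1/2},\ \{\mathbf 1\}\big)\tag{14}$$
is available, with strings of one pulse.

**Proposition 3.** *Let $(k,r,\theta,\mathcal H)$ be available, with $\theta\le1$ and with $k$ above a threshold that depends only on $\mathbb D$. Define*
$$k^+=\lceil3k/2\rceil,\qquad r^+=re^{-1/\sqrt k},\qquad\theta^+=\theta+b_k^{1/2},$$
$$\mathcal H^+=\{e^UH:\ H\in\mathcal H,\ U\in\mathfrak g_{2k-1},\ \|U\|_r\le b_k^{5/2}\}.$$
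*If $r^+\ge\frac12$, then $(k^+,r^+,\theta^+,\mathcal H^+)$ is available.*

*Proof.* Write $b=b_k$. We first describe one round, which realizes a very small field.

*One round.* Let $e^UH\in\mathcal H^+$ and $W\in\mathfrak g_{2k-1}$, with $\|W\|_r\le b^{5/2}$. By Lemma 1,
$$W-U=\sum_{i=1}^n[X_i',X_i''],\qquad n=O^*(1),$$
where $X_i',X_i''\in\mathfrak g_k$ have norms $O^*(b^{5/4})\le b$. Use the given level successively for $X_i'$, $X_i''$, $-X_i'$ and $-X_i''$, for $i=1,\dots,n$, each time passing on the stored map. If $\mathbf Y$ is the product of all the resulting error maps, then (12) gives
$$e^UH\,\mathbf Y=e^UF_1\cdots F_{4n}H',\qquad H'\in\mathcal H.$$

By (2) and the estimate following it,
$$\|e^{-W}e^UF_1\cdots F_{4n}-\mathbf 1\|_{r-1/k}=O^*(b^3+b^{15/4}+b^5)\le b^{11/4}.$$
Lemma 2 factors this map as $Te^{U'}$, with $U'\in\mathfrak g_{2k-1}$ and $\|U'\|_r\le b^{5/2}$. Consequently, on $(r-2/k)\mathbb D$,
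$$(e^UH)\,\mathbf Y=e^W\,T\,(e^{U'}H'),\qquad e^{U'}H'\in\mathcal H^+.\tag{15}$$
Since $T-\mathbf 1$ vanishes to order $2k$, inequality (1) gives
$$\|T-\mathbf 1\|_{r^++1/k}\le\Big(\frac{r^++1/k}{r-1/k}\Big)^{2k}=O\big(e^{-2\sqrt k}\big).\tag{16}$$

*Repeating the round.* Let $X\in\mathfrak g_{k^+}$ with $\|X\|_{r^+}\le b_{k^+}$. By (1), $\|X\|_r\le e^{1.5\sqrt k+1}$. Put
$$m=\big\lceil e^{1.6\sqrt k}\big\rceil,\qquad W=X/m.$$
Then $W\in\mathfrak g_{2k-1}$ and $\|W\|_r\le e^{1-0.1\sqrt k}\le b^{5/2}$. Perform $m$ consecutive rounds with this $W$, and let
$$P_j=e^WT_1\,e^WT_2\cdots e^WT_j.$$

On $(r^++1/k)\mathbb D$, the field $X$ and its first derivatives are $O^*(b)$. By (16) and the discrete Gronwall inequality,
$$\|P_j-e^{jX/m}\|_{r^+}=O\big(me^{-2\sqrt k}\big)=O\big(e^{-0.4\sqrt k}\big)\le b_{k^+}^3\qquad(j\le m).$$
The same induction on $j$ shows that all intermediate points stay in $(r^++1/k)\mathbb D\subset(r-2/k)\mathbb D$, where (15) and (16) apply. The identities (15) telescope, and give (12) at the new level with $F=P_m$.

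*Intermediate times.* After any pulse of round $j+1$, the product in (13) for the new level has the form
$$\big(P_j\,e^{\tilde U}F_1\cdots F_i\big)\big(\tilde HY\cdots Y\big).$$
Here $\tilde U$ is the field stored at the start of the round, and the second factor is an initial part of one string of the old level. The first factor is $\mathbf 1+O^*(b)$ on $r^+\mathbb D$, so it takes this set into $r\mathbb D$. There the second factor is within $\theta\le1$ of $\mathbf 1$. The product is therefore within $\theta+O^*(b)\le\theta^+$ of $\mathbf 1$. ∎

**Remark 1.** A round cancels errors up to degree $2k-1$, but the next level is only offered fields up to degree about $3k/2$. This gap makes the gain $e^{-2\sqrt k}$ outweigh the $e^{1.6\sqrt k}$ repetitions. The relative loss of radius is about $k^{-1/2}$, which is summable over the levels. No pulse ever has to be inverted exactly.

### 4.4 Step 4: Final result

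**Proposition 4 (main result).** *Let $\mathcal J$ be a compact set of symmetric positive definite $3\times3$ matrices, each with three distinct eigenvalues, and let $\varepsilon>0$. There is a constant $C=C(\mathcal J,\varepsilon)$ with the following property.*

*For every $\Omega>0$ and every reference $R_d$ of rate at most $\Omega$, there is a smooth torque with*
$$\sup_{t\ge0}|\tau(t)|\le C\Omega^2$$
*such that every solution of (3) with $J\in\mathcal J$, $|\omega(0)|\le\Omega$ and $|d|\le\Omega^2$ satisfies*
$$e(t)\le\varepsilon+\frac C\Omega\int_0^t|\tilde d(s)|\,ds\qquad\text{for all }t\ge0.\tag{17}$$
*If $\tilde d=0$, then also $|\omega(t)|\le C\Omega$ for all $t\ge0$.*

*The torque is a concatenation of pulses from a finite set that depends only on $\mathcal J$, $\varepsilon$ and $\Omega$. Their order is determined causally by $R_d$, without any measurement. In particular, Problem 1 is solved.*

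*Proof.* Let $\Omega=1$. Choose $\frac12\le\rho_1<\rho_2<\rho_3<\rho_4<1$ such that $\rho_1\mathbb D$ contains all admissible initial points.

*Construction.* Starting from (14), Proposition 3 defines levels $(k_l,r_l,\theta_l,\mathcal H_l)$ with $\mathcal H_l\subset\mathcal H_{l+1}$. Since $k_l\ge(3/2)^lk_0$, both $\sum_lk_l^{-1/2}$ and $\sum_lb_{k_l}^{1/2}$ tend to zero as $k_0\to\infty$. For large $k_0$, we thus have $r_l\ge\rho_4$ and $\theta_l\le1$ for all $l$, and every level is available.

Apply one string of level $0$ with $X=0$ and $H=\mathbf 1$. Continue with one string of each of the levels $1,2,\dots$, always with $X=0$ and with the stored map left by the preceding string. Each string is nonempty and the dictionary is finite. Hence $t_j\to\infty$, and we obtain a smooth bounded torque on $[0,\infty)$.

*The bound for $\tilde d=0$.* Let $F^{(l)}$ be the map $F$ in (12) for the string of level $l$, so that $\|F^{(l)}-\mathbf 1\|_{\rho_4}\le b_{k_l}^3$. If pulse $j$ belongs to the string of level $l$, then
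$$Y_1\cdots Y_j=F^{(0)}\cdots F^{(l-1)}\,(HY\cdots Y),$$
where the last factor satisfies (13). For large $k_0$, the partial products of the maps $F^{(i)}$ take $\rho_3\mathbb D$ into $\rho_4\mathbb D$, and
$$\|Y_1\cdots Y_j-\mathbf 1\|_{\rho_3}\le\sup_l\theta_l+O\Big(\sum_lb_{k_l}^3\Big)\le\frac\varepsilon7\qquad\text{for all }j.\tag{18}$$

Let $t\in[t_{j-1},t_j]$. The excursion bound, equations (11) and (18), and the bound on the durations give, respectively,
$$\begin{aligned}\operatorname{dist}(R(t),R(t_{j-1}))&\le\varepsilon/4,\\ \operatorname{dist}\big(R(0)^\top R(t_{j-1}),\bar R_0^\top\bar R_{j-1}\big)&\le\varepsilon/4,\\ \operatorname{dist}(\bar R_{j-1},R_d(t))&\le\varepsilon/4.\end{aligned}$$
Therefore $e(t)\le\varepsilon$. By (18), the momenta $x(t_j)$ are uniformly bounded. Since $x^\top Q(x)=0$, the norm $|x|$ changes at a rate of at most $|\tau|+|d|$. So $\omega$ is uniformly bounded as well.

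*Disturbances.* Fix $p\in\mathcal K$, and let $(\varphi_t,Z_t)$ be the real undisturbed flow from time $0$ to time $t$. The last estimate holds in both directions of time, so $\varphi_t$ is a diffeomorphism of $\mathbb R^3$.

The $x$-derivatives of $\varphi_t$ and $Z_t$ are bounded at the real points of $\rho_2\mathbb D$, uniformly in $t$, in $p\in\mathcal K$ and in the reference. At the times $t_j$ this follows from (18) and Cauchy's estimates. Between these times it follows from the finiteness of the dictionary. As $\det D\varphi_t=1$, the inverse of $D\varphi_t$ is bounded too.

Write a disturbed solution as $x(t)=\varphi_t(\xi(t))$ and $R(t)=\Xi(t)Z_t(\xi(t))$. Then $\xi(0)=x(0)$, $\Xi(0)=R(0)$, and
$$\dot\xi=(D\varphi_t)^{-1}\tilde d,\qquad\dot\Xi=-\Xi\,(DZ_t\,\dot\xi)\,Z_t^\top.$$
While $(\xi,p)\in\rho_2\mathbb D$, both derivatives are bounded by a constant times $|\tilde d|$. The undisturbed estimate above is valid on this larger set, so $Z_t(\xi(t))$ is within $\varepsilon$ of $R_d(0)^\top R_d(t)$. This proves (17) until $(\xi,p)$ first leaves $\rho_2\mathbb D$. Leaving requires $\int_0^t|\tilde d|$ to reach a fixed positive number. For large $C$, the right side of (17) exceeds $\pi$ from then on, so the bound remains true.

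*Scaling.* For general $\Omega$, use the time $\Omega t$, the angular velocity $\omega/\Omega$, and the torques $\tau/\Omega^2$, $d/\Omega^2$ and $\tilde d/\Omega^2$. This leaves (3) unchanged and reduces the statement to the case $\Omega=1$. ∎

**Remark 2.** The result gives boundedness of the error, not convergence. Since the flow preserves volume, no open-loop torque can contract a ball of initial rates to a point. Errors in applying the pulses count as part of $\tilde d$. For a persistent error, (17) bounds the drift by a linear function of time.

## 5. Examples

### 5.1 An outage of unlimited length

Let $\mathcal J$ consist of all symmetric matrices with eigenvalues $0.5$, $\lambda$ and $1$, where $\lambda\in[0.51,0.99]$ and the principal axes are arbitrary. Apart from the margin at the ends of this interval, this is the family sampled in the simulations of Lefeber et al. (2023). Proposition 4 gives a single torque for all these bodies.

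Suppose that $\tilde d=0$, and that two independent directions are measured at just one time $s$, which determines $R(s)$. By (17) and bi-invariance, the estimate
$$\hat R(t)=R(s)R_d(s)^\top R_d(t)$$
is within $2\varepsilon$ of $R(t)$ for every $t\ge0$. It uses neither the gyroscope nor the value of $J$.

### 5.2 A spherical inertia

Some asymmetry is necessary. Let $J$ be a multiple of $I$, and take $R_d\equiv I$ and $d=\tilde d=0$. Under a common torque, the angular velocities of two solutions differ by a constant vector $u$, which we choose nonzero. Let both attitudes start at $I$. Their relative attitude $E=R_2R_1^\top$ satisfies $\dot E=ES(R_1u)$.

If both attitudes remain within $\varepsilon$ of $I$, then $|E-I|\le2\varepsilon$ and $|R_1u-u|\le\varepsilon|u|$. Hence
$$\frac{d}{dt}\operatorname{tr}\big(S(u)^\top E\big)\ge2(1-3\varepsilon)|u|^2.$$
The trace is bounded, so for $\varepsilon<1/3$ no torque, bounded or not, keeps both errors below $\varepsilon$ for all time.

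### 5.3 The size of the torque

The order $\Omega^2$ in Proposition 4 is optimal. Take $R_d\equiv I$, $\varepsilon<\pi$, $\Omega=1$ and $d=\tilde d=0$. A torque-free unit spin about a principal axis completes a half turn at time $\pi$. By continuous dependence, there is $c_0>0$ such that every torque with $|\tau|\le c_0$ gives $e(\pi)>\varepsilon$ for this initial condition. By scaling, every solution of Problem 1 for this reference has $\sup|\tau|>c_0\Omega^2$.

## 6. Conclusions

For fully actuated bodies with distinct principal moments, one bounded open-loop torque prevents attitude drift for all time. It does so uniformly over a compact set of inertias and over bounded initial rates and constant body-fixed disturbances. The proof first approximates polynomial flows by short pulses, and then shows that finitely many such pulses can cancel their own errors to every order.

Two questions remain open. We have not decided the case of exactly two equal principal moments. We also have no useful estimate of $C(\mathcal J,\varepsilon)$, and the pulses obtained from the proof should be expected to be far too large for direct use. A quantitative version would show how much of this effect is within reach of real actuators.

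## Appendix A. Supplementary details for Lemma 3

The sums over $e_i$ below, and the spans in parts (b) and (c), do not depend on the orthonormal basis. We may therefore evaluate them in an eigenbasis of $G$. There, (4) gives
$$A(e_1)=\alpha_2E_{23}+\alpha_3E_{32},\quad A(e_2)=\alpha_3E_{31}+\alpha_1E_{13},\quad A(e_3)=\alpha_1E_{12}+\alpha_2E_{21},$$
with $\alpha_1+\alpha_2+\alpha_3=0$.

### A.1 Part (a)

Let $\mathcal M$ be the real algebra of polynomial matrices $M(G)$ with $M\mathcal T\subset\mathcal T$. It contains $A(u)$ for every $u\in\mathcal T$. Hence it contains
$$\begin{aligned}N&=-\sum_iA(e_i)^2=\operatorname{diag}(\alpha_1^2,\alpha_2^2,\alpha_3^2),\\ D&=\tfrac13\Big(N^2+\sum_iA(e_i)NA(e_i)\Big)=\alpha_1\alpha_2\alpha_3\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3).\end{aligned}$$
The second formula uses $\alpha_1^3+\alpha_2^3+\alpha_3^3=3\alpha_1\alpha_2\alpha_3$. We also have
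$$\sum_iA(Ne_i)\,N\,A(e_i)=-\Delta I,\tag{19}$$
since the left side is diagonal with first entry $\alpha_1\alpha_2^2\alpha_3^2(\alpha_2+\alpha_3)$, and cyclically.

Define the symmetric bilinear form
$$\beta(u,v)=\tfrac12\operatorname{tr}\big(A(u)A(v)\big)=\alpha_2\alpha_3u_1v_1+\alpha_3\alpha_1u_2v_2+\alpha_1\alpha_2u_3v_3.$$
Substitution in (4) gives
$$B(u,B(u,y))-B(y,B(u,u))=\beta(u,u)y-\beta(u,y)u.\tag{20}$$
The Cayley–Hamilton theorem gives $A(u)^3=\beta(u,u)A(u)+\det A(u)\,I$. As $\sum_iB(e_i,e_i)=0$, it follows that
$$\sum_iB\big(e_i,A(u)^3e_i\big)=-\beta(u,u)Nu.\tag{21}$$

Let $u,y\in\mathcal T$. The left sides of (20) and (21) belong to $\mathcal T$. Replace $u$ by $u+ty$ in (21) and take the coefficient of $t$, to obtain
$$\beta(u,u)Ny+2\beta(u,y)Nu\in\mathcal T.$$
Adding $2N$ times (20) gives $3\beta(u,u)Ny\in\mathcal T$. By polarization, $\beta(u,v)N\in\mathcal M$ for all $u,v\in\mathcal T$.

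Insert this matrix in place of the middle factor $N$ in (19). Then $\Delta\beta(u,v)I\in\mathcal M$. Since $\beta(u,Dv)=\Delta\,u^\top v$, we conclude that
$$\Delta^2(u^\top v)I\in\mathcal M\qquad(u,v\in\mathcal T).$$
The choice $u=v=e_1$ proves (a) for constant $q$. The choices $u=B(e_i,e_j)$ and $v=e_l$ prove it for the coefficients of $B$. These span all linear functions of $G$, because $G\mapsto B$ is linear and injective.

### A.2 Parts (b) and (c)

We have $[A(e_1),A(e_2)]=\alpha_3(\alpha_2E_{21}-\alpha_1E_{12})$. As all $\alpha_i$ are nonzero, this matrix and $A(e_3)$ span the same plane as $E_{12}$ and $E_{21}$. The other off-diagonal matrices follow cyclically, and their commutators span the traceless diagonal matrices. This proves (b).

For (c), put $g_i=\gamma_i+c$. Up to sign, the iterated cross products of the vectors $g_ie_i$ include
$$g_1e_1,\qquad g_1g_2^2e_1,\qquad g_1g_3^2e_1,\qquad g_2g_3e_1.$$
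Since $\gamma_2\ne\gamma_3$, the first three coefficients span the polynomials of degree at most three that are divisible by $g_1$. The fourth is not divisible by $g_1$, since $\gamma_1$ differs from both $\gamma_2$ and $\gamma_3$. Together they span all polynomials of degree at most three. The same argument applies to $e_2$ and $e_3$. ∎
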